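# Proximal Classifiers With Jittered Codes Form a Complete Class for Gaussian Categories

Claude

*Autonomous unpublished manuscript*

***Abstract*— Proximal multicategory support vector machines replace the hinge loss by a squared loss, so that training reduces to one linear system. We determine what this replacement costs when the $k$ categories are Gaussian with arbitrary means and covariances. Give each category its own weight matrix and code vector, and allow Gaussian jitter in the codes. We prove that one fixed random choice of these parameters dominates every regularized convex classifier. Given the sample means and covariances, an event of probability $p$ for the convex classifier has probability at least $M^{-O(k^3)}p$ for the proximal one, up to a perturbation of size $1/M$. Here $M$ bounds the sample size and the scale of the problem. The dimension is arbitrary, the loss need not be smooth, and the order $k^3$ is optimal. Consequently, one tuned closed-form classifier is as accurate as any ridge-penalized convex classifier, up to a term that does not depend on the dimension. The jitter is necessary: on some Gaussian models a piecewise linear loss attains error $1/4$, while every weighted least squares classifier has error $1/2$. For equal covariances it can be removed. The proof rests on a determinant inequality for randomly rotated contractions.**

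***Index Terms*— Closed-form classifier, complete class, Gaussian mixture, multicategory classification, oracle inequality, proximal support vector machine.**

## I. Introduction

Most multicategory classifiers minimize a convex loss plus a penalty, and they differ mainly in the loss. The multicategory support vector machines (MSVMs) of [1], [2], [3] use variants of the hinge loss and need iterative solvers. Least squares and proximal machines [4], [5], [6] use a squared loss and are trained by solving one linear system.

Fu, Chen and Ye [7] unified many proximal machines in their simplex-based proximal MSVM (SPMSVM). The Hessian of its loss depends on the label, so each category enters the linear system with its own weight matrix. In their simulations with Gaussian categories, the tuned SPMSVM was more accurate than every hinge-based competitor and than its own unweighted special case. Their theory concerns consistency and convergence, and does not compare the two kinds of loss. It therefore leaves open the question on which the proximal approach rests: can another convex loss be more accurate than every closed-form classifier of this kind?

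The known answers concern two categories. When the parameters are known, the admissible linear rules for two Gaussian populations invert a weighted sum of the covariances [8]. When they are learned, the squared loss is asymptotically optimal for the symmetric mixture $\mathcal N(\pm\mu,\Sigma)$ [9], [10]. Some distributional assumption is needed, since this optimality fails for non-Gaussian mixtures [11]. For several categories, limiting risks are available for least squares [12] and for a given convex loss [13]. The Kac–Rice method [14] and a matrix version of the convex Gaussian min-max theorem [15] also treat several outputs. These works describe the solution for a given loss, whereas the question above concerns all losses at once.

This study answers the question in finite samples, for any number of Gaussian categories and arbitrary covariances. Weighted least squares alone does not suffice (Theorem 3). It does suffice once independent Gaussian noise, which we call jitter, may be added to the category codes. The whole law of any convex classifier is dominated, up to a polynomial factor, by the law of a single randomized proximal classifier (Theorem 1). This gives an oracle inequality for the misclassification risk (Theorem 2), and it is in this sense that we call the family complete. The regularization parameter and the scales of the data and the loss enter that inequality only through a logarithm. For equal covariances the jitter can be dropped (Theorem 4).

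Several ideas in the proof come from elsewhere. The density formula is of Kac–Rice type, as in [14]. Splitting a rotated problem into two problems driven by uncorrelated residuals follows vector approximate message passing [16]. Domination by a universal mixture, at the price of a polynomial dimension count, is modeled on the postselection technique of quantum information [17]. We also use the color–flavor transformation [18], [19] and a holomorphic fixed point argument familiar from operator-valued free probability [20]. The new technical step is Theorem 6, a determinant inequality that holds in every metric and needs no stability condition.

Section II defines the two families of classifiers. Section III states the statistical results, and Section IV states the two general theorems behind them. Section V discusses limitations. All proofs are in the Appendix.

## II. Convex and Proximal Multicategory Classification

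The training set is $\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$ and $y_i\in\{1,\dots,k\}$, and $\mathbf X\in\mathbb R^{n\times d}$ is the design matrix. We condition on the labels and assume that category $j$ has $n_j\ge 2k$ members. Put
$$m=k-1,\qquad s=\Big\|\frac1n\sum_{i=1}^n x_ix_i^\top\Big\|_{\rm op}.$$
The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $E^\varepsilon$ is the closed $\varepsilon$-neighborhood of a set $E$. The letter $C$ denotes absolute constants, which may change from line to line.

### A. Convex Classification Framework

Let $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^m$ be the unit vertices of a regular simplex. A matrix $B\in\mathbb R^{m\times d}$ predicts the label $\arg\max_j\langle Bx,\mathbf w_j\rangle$. An intercept is treated as a constant coordinate of $x$ and is penalized, as in [7, Eq. (29)]. A *convex classifier* is
$$\widehat B(\mathbf X)=\operatorname*{argmin}_B\ \frac1n\sum_{i=1}^n\ell(Bx_i,y_i)+\lambda\Omega(B),\qquad\lambda>0.\tag{1}$$

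*Assumption 1:* Each $\ell(\cdot,j):\mathbb R^m\to\mathbb R$ is convex. For some $\kappa\ge1$, every subgradient $g$ of $\lambda^{-1}\ell(\cdot,j)$ at $u$ satisfies $\|g\|\le\kappa(1+\|u\|)$. The penalty $\Omega$ is proper, closed, $1$-strongly convex and minimized at $0$.

This covers the multicategory hinge, squared hinge, logistic and squared losses. It covers the ridge penalty $\Omega(B)=\|B\|^2/2$, the elastic net, and the ridge penalty with a convex constraint containing $0$. Ridge-penalized MSVMs with a sum-to-zero constraint take the form (1) by [7, Theorem 8].

For a test pair $(X,Y)$ and $\tau\ge0$, define
$$\mathcal R_\tau(B)=\Pr\Big(\langle BX,\mathbf w_Y\rangle\le\max_{j\ne Y}\langle BX,\mathbf w_j\rangle+\tau\Big).$$
Then $\mathcal R=\mathcal R_0$ is the misclassification risk, with ties counted as errors.

### B. Proximal Classification Framework

Let $\theta=(A_j,c_j,D_j)_{j=1}^k$ consist of weight matrices $A_j\in\mathbb R^{m\times m}$ with $A_j+A_j^\top\succeq0$, codes $c_j\in\mathbb R^m$, and jitter matrices $D_j\in\mathbb R^{m\times m}$. Let $\Xi\in\mathbb R^{n\times m}$ have independent standard Gaussian entries and rows $\xi_i$. The *proximal classifier* $B_\theta$ solves
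$$0\in\frac1n\sum_{i=1}^n\big(A_{y_i}Bx_i-c_{y_i}-D_{y_i}\xi_i\big)x_i^\top+\partial\Omega(B).\tag{2}$$
The solution exists and is unique by strong monotonicity. For the ridge penalty it has the closed form
$$\operatorname{vec}B_\theta=\Big(I+\frac1n\sum_{i=1}^nx_ix_i^\top\otimes A_{y_i}\Big)^{-1}\frac1n\sum_{i=1}^nx_i\otimes(c_{y_i}+D_{y_i}\xi_i).\tag{3}$$
The linear SPMSVM with parameters $(\gamma,\alpha,\lambda)$ is the case
$$\lambda A_j=\frac{k(1-\gamma)}{k-1}I+(2\gamma-1)\mathbf w_j\mathbf w_j^\top,\qquad\lambda c_j=(\gamma\alpha+1-\gamma)\mathbf w_j,\qquad D_j=0.$$

If the $A_j$ are symmetric, which is automatic for $k=2$, then $B_\theta$ minimizes a penalized quadratic loss. For $k\ge3$ we also allow nonsymmetric $A_j$. This changes neither the size of the system nor the statistics that it uses.

Now draw all entries of $\theta$ independently from the standard Cauchy law, conditioned on $A_j+A_j^\top\succeq0$ for every $j$. We call the resulting solution of (2) the *random proximal classifier* $\widetilde B(\mathbf X)$. Its definition involves neither $\ell$ nor $\lambda$.

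### C. Gaussian Categories

*Assumption 2:* The $x_i$ are independent and $x_i\sim\mathcal N(\mu_{y_i},\Sigma_{y_i})$. The means and covariances are arbitrary, and the covariances may be singular.

Let $V_j\subset\mathbb R^n$ consist of the vectors that are supported on category $j$ and sum to zero. Its dimension is $\nu_j=n_j-1$. Let $V_0$ be the span of the category indicators. Let $\mathcal O$ be the group of orthogonal matrices that fix $V_0$ pointwise and preserve every $V_j$. Below, $O$ is Haar distributed on $\mathcal O$.

Write $\mathcal S$ for the $k$ sample means and sample covariances. Two designs have the same $\mathcal S$ exactly when they lie in the same $\mathcal O$-orbit. The law of $\widetilde B(\mathbf X)$ depends on $\mathbf X$ only through $\mathcal S$. Under Assumption 2, $O\mathbf X$ and $\mathbf X$ have the same law. Hence the conditional law of $\widehat B$ given $\mathcal S$ is the law of $\widehat B(O\mathbf X)$ with $\mathbf X$ held fixed.

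## III. Completeness of the Proximal Family

### A. Domination of Convex Classifiers

*Theorem 1:* Under Assumption 1, for every design $\mathbf X$, every $M\ge\max(n,\kappa,s)$ and every Borel set $E\subset\mathbb R^{m\times d}$,
$$\Pr\big(\widehat B(O\mathbf X)\in E\big)\le M^{Ck^3}\Pr\big(\widetilde B(\mathbf X)\in E^{1/M}\big).\tag{4}$$
In particular, under Assumption 2 and on the event $s\le M$,
$$\Pr(\widehat B\in E\mid\mathcal S)\le M^{Ck^3}\Pr(\widetilde B\in E^{1/M}\mid\mathcal S).$$

The factor does not involve $d$, although $\widehat B$ has $md$ entries. Any property that holds for $\widetilde B$ with sufficiently small failure probability therefore holds approximately for every convex classifier. In the other direction, anything a convex classifier achieves with appreciable probability is achieved by one of polynomially many proximal classifiers. The exponent has the right order.

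*Proposition 1:* Take the ridge penalty. For every $k$ there is a design for which (4) fails for all large $M$ if $Ck^3$ is replaced by a number smaller than $k^2(k-1)/2$. This remains true with any probability measure in place of the law of $\widetilde B$.

### B. Oracle Inequality

Draw $J=\lceil M^{C_1k^3}\rceil$ independent copies of $\widetilde B$ on the same training set, where $C_1$ is a sufficiently large absolute constant. Let $B^\star$ be the copy with the fewest errors on a tuning set of $n'$ independent copies of $(X,Y)$.

*Theorem 2:* Suppose that Assumption 2 holds and $M\ge\max(n,\|\mathbb EXX^\top\|_{\rm op})$. Let $\widehat B_1,\widehat B_2,\dots$ be at most $M$ convex classifiers with penalty $\Omega$, each with its own $(\ell,\lambda)$ satisfying Assumption 1 with $\kappa\le M$. With probability at least $1-3/M-\Pr(s>M)$,
$$\mathcal R(B^\star)\le\min_h\mathcal R_{1/M}(\widehat B_h)+\frac1M+C\sqrt{\frac{k^3\log M}{n'}}.\tag{5}$$

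The procedure does not know its competitors. Their risk is measured at margin $1/M$, which can be made smaller than any fixed power of $1/n$ at the cost of a constant factor in the last term. For polynomially bounded $M$, a tuning set of size $O(k^3\epsilon^{-2}\log n)$ gives accuracy $\epsilon$ in every dimension. Polynomially small values of $\lambda$ are allowed, including near the separability threshold. The proof does not need the risk of $\widehat B_h$ to concentrate.

### C. The Role of the Jitter

The results of [8], [9], [10] suggest that suitable weights and codes alone might be optimal for Gaussian data. This is false, already for two categories.

*Theorem 3:* Let $k=2$ and $n_1=n_2=n/2$, and take the ridge penalty. There are Gaussian models, with equal priors, two covariates and an intercept, and nonnegative, piecewise linear, Fisher consistent convex losses with $\kappa\le2n^3$, such that in probability as $n\to\infty$,
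$$\mathcal R_{1/4}(\widehat B)\to\frac14,\qquad\inf_{\theta:\,D_1=D_2=0}\mathcal R(B_\theta)\to\frac12.$$

The infimum covers all category weights, codes and ridge parameters, chosen with hindsight. In this example the sampling noise of $\widehat B$ points along a direction in which the categories have different variances, and so it carries information about the label.

For equal covariances such noise is uninformative. Let $\mathcal R^*(B)$ be the Bayes risk for predicting $Y$ from $BX$, which is then attained by linear discriminant analysis of the $k-1$ scores. Let $n_{\min}=\min_jn_j$.

*Theorem 4:* Take the ridge penalty and let Assumptions 1 and 2 hold. Suppose that $X$ given $Y=j$ is $\mathcal N(\mu_j,\Sigma)$, that $\max(\kappa,\|\mathbb EXX^\top\|_{\rm op})\le K$, and that $k^3\log n\le n_{\min}$. With probability at least $1-1/n-\Pr(s>K)$, there is a $\theta$ with all $D_j=0$ such that for every $\tau>0$,
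$$\mathcal R^*(B_\theta)\le\mathcal R_\tau(\widehat B)+\frac{C_K}{\tau^2}\Big(\frac{k^3\log n}{n_{\min}}\Big)^{1/3},$$
where $C_K$ depends only on $K$.

### D. Comparison With Existing Results

Table I summarizes the closest results for Gaussian mixtures. Theorem 4 is a multicategory, finite-sample counterpart of [9], [10] that includes nonsmooth losses. Theorem 3 shows why unequal covariances call for a statement about the full law of the classifier.

**TABLE I. Results on convex losses for Gaussian mixtures**

| Reference | Categories | Covariances | Regime | Conclusion |
|---|---|---|---|---|
| [8] | 2 | Unequal | Known parameters | Admissible linear rules |
| [9], [10] | 2 | Equal | $n\asymp d\to\infty$ | Squared loss is optimal |
| [13] | Fixed $k$ | Unequal | $n\asymp d\to\infty$ | Limiting risk of a given loss |
| Theorems 1–3 | Any $k$ | Arbitrary | Finite $n$, any $d$ | Proximal family is complete, and jitter is necessary |

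## IV. Fixed Points Under Random Rotations

### A. Domination of Fixed Points

Quadratic majorization, as used in [21], writes a smooth version of (1) as a fixed point of two maps. One turns scores into working responses, and the other fits those responses by penalized least squares. Only their Lipschitz constants matter.

*Theorem 5:* Let $M\ge n$ and $1\le R\le M$. Let $\Phi,\Psi:\mathbb R^{n\times m}\to\mathbb R^{n\times m}$ have Lipschitz constants at most $1$ and $1-1/M$ respectively, with $\Psi(0)=0$. Let $Z_O$ solve
$$Z=O^\top\Phi(O\Psi(Z)),$$
and suppose that $\|Z_O\|\le R$ for all $O\in\mathcal O$. Let $\Theta_R$ be the set of tuples $\vartheta=(a_j,b_j,\sigma_j)_{j=1}^k$, with $a_j,\sigma_j\in\mathbb R^{m\times m}$ and $b_j\in\mathbb R^m$, such that $\|a_j\|_{\rm op}\le1$ and $\|b_j\|,\|\sigma_j\|\le6R/\sqrt{n_j}$. Let $Z_\vartheta$, with rows $z_i$, solve
$$z_i=a_{y_i}\Psi(Z)_i+b_{y_i}+\sigma_{y_i}\xi_i,\qquad i=1,\dots,n.$$
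Then, for every Borel set $E$,
$$\Pr(Z_O\in E)\le M^{Ck^3}\int_{\Theta_R}\Pr(Z_\vartheta\in E^{1/M})\,d\vartheta.$$

The map $\Phi$ need not act row by row, and it need not be a gradient.

### B. A Determinant Inequality

Let $\mathcal V=\bigoplus_{j=1}^kV_j\otimes\mathbb R^m$. A tuple $a=(a_j)$ of $m\times m$ matrices acts on $\mathcal V$ as $\bigoplus_jI\otimes a_j$, and this action commutes with $\mathcal O$. Let $\mathcal B$ be the set of real tuples with $\max_j\|a_j\|_{\rm op}\le1$. Write $T^O=O^\top TO$. For a $2m\times2m$ matrix $G$ and $m\times m$ matrices $a,v$, put
$$G[a]=(-a,\ I)\,G\,(-a,\ I)^\top,\qquad G\langle v\rangle=(I,\ -v)\,G\,(I,\ -v)^\top.$$

*Theorem 6:* Let $S,T$ be real linear maps of $\mathcal V$ with operator norms less than $1$. For positive definite $2m\times2m$ matrices $G_1,\dots,G_k$, define
$$\phi_G(a)=\frac{\det(I-aS)}{\prod_j\det(G_j[a_j])^{\nu_j/2}},\qquad\chi_G(v)=\frac{\det(I-vT)}{\prod_j\det(G_j\langle v_j\rangle)^{\nu_j/2}}.$$
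Then, with $L=\prod_jn_j^{m(2m-1)}$,
$$\mathbb E\det(I-T^OS)\le L\prod_j(\det G_j)^{\nu_j/2}\ \max_{a\in\mathcal B}\phi_G(a)\ \max_{v\in\mathcal B}\chi_G(v).\tag{6}$$

In the application, $S$ and $T$ are the Jacobians of $\Psi$ and $\Phi$. The first maximum becomes a proximal likelihood. The second is the only factor that involves the loss, and it is controlled because a probability density integrates to one.

## V. Conclusion

For Gaussian categories, the choice of a convex loss can be replaced by the choice of $O(k^3)$ numbers: a weight matrix, a code and a jitter matrix for each category. The label-dependent weights of the SPMSVM are one part of this family. The jitter is a further ingredient that cannot be omitted in general.

There are three limitations. The results concern linear classifiers, and data whose law is invariant under $\mathcal O$. The search in Theorem 2 is polynomial only for fixed $k$, so it establishes statistical completeness and is not a practical tuning method. Finally, for $k\ge3$ the proof produces weight matrices that may be nonsymmetric, and we do not know whether symmetric ones suffice in Theorem 2.

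## Appendix: Technical Proofs

*Proof of Theorem 1:* Fix $\beta\ge1$ and let
$$\ell_\beta(u,j)=\min_{u'}\{\lambda^{-1}\ell(u',j)+\beta\|u-u'\|^2\}.$$
By standard properties of Moreau envelopes [22], $\ell_\beta$ is convex, the map $u\mapsto\beta^{-1}\nabla\ell_\beta(u,j)-u$ is $1$-Lipschitz, and
$$\|\nabla\ell_\beta(u,j)\|\le\kappa(1+\|u\|),\qquad0\le\lambda^{-1}\ell(u,j)-\ell_\beta(u,j)\le\frac{\kappa^2(1+\|u\|)^2}{4\beta}.$$

Let $B_\beta$ minimize $n^{-1}\sum_i\ell_\beta(Bx_i,y_i)+\Omega(B)$, and put $\bar\kappa=\kappa(1+\kappa s)$. This objective has a subgradient of norm at most $\kappa\sqrt s$ at $0$. Strong convexity gives $\|B_\beta\|\le\kappa\sqrt s$, and hence $\|\mathbf XB_\beta^\top\|\le\kappa s\sqrt n$. The objective in (1), divided by $\lambda$, therefore exceeds its minimum at $B_\beta$ by at most $\bar\kappa^2/(4\beta)$. Thus
$$\|\widehat B-B_\beta\|\le\bar\kappa/\sqrt\beta.$$
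These bounds hold for every design $O\mathbf X$, since $s$ is invariant.

Define
$$\Phi(U)_i=\beta^{-1}\nabla\ell_\beta(u_i,y_i)-u_i,\qquad\mathsf B(Z)=\operatorname*{argmin}_B\Big\{\frac\beta{2n}\|\mathbf XB^\top+Z\|^2+\Omega(B)\Big\},$$
and $\Psi(Z)=\mathbf X\mathsf B(Z)^\top$. Then $\Psi(0)=0$. For two inputs, the optimality conditions give
$$\|\Delta\mathsf B\|^2+\frac\beta n\|\Delta\Psi\|^2\le\frac\beta n\|\Delta\Psi\|\,\|\Delta Z\|,$$
and $\|\Delta\Psi\|^2\le ns\|\Delta\mathsf B\|^2$. So $\Psi$ has Lipschitz constant at most $\beta s/(1+\beta s)$, and $\mathsf B$ has Lipschitz constant at most $\sqrt\beta$.

The optimality condition for the design $O\mathbf X$ shows that $B_\beta(O\mathbf X)=\mathsf B(Z_O)$. The bounds above then give $\|Z_O\|\le R:=2\bar\kappa\sqrt n$. Likewise $\mathsf B(Z_\vartheta)=B_\theta$, where
$$A_j=\beta(I+a_j),\qquad c_j=-\beta b_j,\qquad D_j=-\beta\sigma_j.\tag{7}$$
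Here $A_j+A_j^\top\succeq0$, because $\|a_j\|_{\rm op}\le1$. For any $M_1\ge\max(n,R,1+\beta s)$, Theorem 5 now yields
$$\Pr(\widehat B(O\mathbf X)\in E)\le M_1^{Ck^3}\int_{\Theta_R}\Pr(B_\theta\in E^\varepsilon)\,d\vartheta,\qquad\varepsilon=\frac{\bar\kappa}{\sqrt\beta}+\frac{\sqrt\beta}{M_1}.\tag{8}$$

Take $\beta=M^{10}$ and $M_1=M^{12}$. Since $M\ge n\ge8$, we have $\varepsilon\le1/M$. The $k(2m^2+m)$ entries in (7) are bounded by $M^C$. The density of the conditioned Cauchy law is therefore at least $M^{-Ck^3}$ on the image of $\Theta_R$. Changing variables in (8) proves (4). □

*Proof of Proposition 1:* Let $d=n$ and $x_i=t_ie_i$, with distinct $t_i>0$. Take $\lambda=1$ and $\ell(u,j)=u^\top A_ju/2-\mathbf 1^\top u$, with $A_j$ symmetric and close to $\operatorname{diag}(1,\dots,m)$. Then $\widehat B(O\mathbf X)$ does not depend on $O$, and $u_i=\widehat Bx_i$ satisfies
$$(A_{y_i}+nt_i^{-2}I)u_i=\mathbf 1.$$
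At the diagonal point, any $m$ of the vectors $u_i$ in one category form an invertible Cauchy matrix. Near that point, $(A_j)$ is thus a Lipschitz function of $\widehat B$.

The tuples $(A_j)$ have dimension $p=k^2(k-1)/2$. Hence there are at least $cM^p$ losses, with bounded $\kappa$ and with $c>0$ independent of $M$, whose solutions are $3/M$-separated. Any probability measure gives mass at most $M^{-p}/c$ to the $1/M$-ball about one of these solutions. Take $E$ to be that single point. □

*Proof of Theorem 2:* Condition on $\mathcal S$, with $s\le M$. Choose quantiles $r_h$ such that
$$\Pr(\mathcal R_{1/M}(\widehat B_h)<r_h\mid\mathcal S)\le M^{-2}\le\Pr(\mathcal R_{1/M}(\widehat B_h)\le r_h\mid\mathcal S),$$
and let $r=\min_hr_h$. With probability at least $1-1/M$, the minimum in (5) is at least $r$.

If $\|B-B'\|\le M^{-3}$, Markov's inequality gives
$$\mathcal R(B')\le\mathcal R_{1/M}(B)+\Pr\big(2\|(B-B')X\|>1/M\big)\le\mathcal R_{1/M}(B)+1/M.$$
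Apply Theorem 1, with $M^3$ in place of $M$, to $E=\{\mathcal R_{1/M}\le r\}$ and an index $h$ with $r_h=r$. Each draw of $\widetilde B$ has risk at most $r+1/M$ with probability at least $M^{-2-3Ck^3}$. For large $C_1$, all $J$ draws fail with probability at most $e^{-M}$.

By Hoeffding's inequality, with probability at least $1-1/M$ all $J$ tuning errors are within $\sqrt{\log(2JM)/(2n')}$ of the risks. Combining the three events proves (5). □

*Proof of Theorem 3:* Write $x=(1,p)$ with $p=(r,t)$. In category 1 let $p\sim\mathcal N((n^{-1/16},0),I)$, and in category 2 let $p\sim\mathcal N(0,\operatorname{diag}(1,n^{1/4}))$. Positive scores predict category 1. Take $\lambda=1/n$ and
$$\ell(u,1)=2-u+n^2\operatorname{dist}(u,[-1,2]),\qquad\ell(u,2)=[u+n]_+.$$
The conditional risk is minimized at $2$ when category 1 is more likely, and at points $u\le-1$ when category 2 is more likely. So the loss is Fisher consistent.

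Let $\bar p_j$ and $\widehat\Sigma_j$ be the sample means and covariances of $p$. Put $\Delta=\bar p_1-\bar p_2$ and $\varrho=\sqrt{2\log n}$. Standard Gaussian estimates show that the following hold with probability tending to one.

1. The convex hull of category 1 lies between the centered discs of radii $(1\pm o(1))\varrho$, and all $\|p_i\|\le\sqrt n$.
2. We have $\Delta_r=(1+o(1))n^{-1/16}$. The quantities $|\Delta_t|$, $\|\bar p_2\|$ and $|(\widehat\Sigma_j)_{rt}|$ are at most $n^{-1/3}$. Each sample variance is $1+o(1)$ times its population value.
3. The largest and smallest $r_i$ in category 1, attained at $i_+$ and $i_-$, differ from every other $r_i$ in that category by at least $1/\log n$. Also $|t_{i_+}-t_{i_-}|\ge1/\log n$.

Item 3 uses that extreme spacings have order $1/\varrho$ and that $t$ is independent of $r$. Write $B=(b,v)$ with $v=(v_r,v_t)$, and put $u_i=b+\langle v,p_i\rangle$.

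*The convex classifier.* First replace $[u+n]_+$ by its minorant $u+n$. Up to a constant, the objective becomes
$$-\tfrac12\langle v,\Delta\rangle+n\sum_{y_i=1}\operatorname{dist}(u_i,[-1,2])+\frac{b^2+\|v\|^2}{2n}.$$
Its minimum is at most $0$. At the minimizer, the sum of distances is therefore at most $\|v\|/n$, while by item 1 it is at least $\varrho\|v\|-3$. Hence $\|v\|\le1$, all scores in category 1 lie within $1/n$ of $[-1,2]$, and $|b|\le3$. All scores exceed $-n$, so this minimizer is $\widehat B$.

The optimality conditions read
$$\tfrac12\Delta=\sum_{y_i=1}g_ip_i+v/n,\qquad\sum_{y_i=1}g_i=-b/n,$$
where $g_i>0$ requires $u_i\ge2$, and $g_i<0$ requires $u_i\le-1$. Both signs occur, since otherwise $\|\Delta\|=O(\varrho/n)$. Item 1 now gives $b\to1/2$ and $\varrho\|v\|\to3/2$.

Suppose that $|v_t|\le n^{-1/10}$. An index with $g_i\ne0$ has a score within $1/n$ of an extreme score, so by item 3 it is $i_+$ or $i_-$. Then
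$$\Delta=2g_{i_+}(p_{i_+}-p_{i_-})+O(\varrho/n).$$
By items 1 and 3, this forces $|\Delta_t|\ge n^{-1/16}/\log^2n$ for large $n$, which contradicts item 2. Therefore $|v_t|n^{1/8}\to\infty$.

The test score converges to $1/2$ in category 1. In category 2 it is Gaussian with bounded mean and diverging variance. Thus $\mathcal R_{1/4}(\widehat B)\to1/4$.

*Proximal classifiers without jitter.* Put $H=I+(A_1\widehat\Sigma_1+A_2\widehat\Sigma_2)/2$, where $A_1,A_2\ge0$. Eliminating the intercept equation from (2) gives
$$Hv=b\,\bar p_2+g\Delta$$
for some scalar $g$. Uniformly in $A_1$ and $A_2$, item 2 gives $H\succeq I$, $H_{tt}\ge H_{rr}/2$ and $|H_{rt}|\le2n^{-1/3}H_{rr}$.

The second coordinate of $H^{-1}\Delta$ is therefore $O(n^{-1/4})$ times the first. Also $\|H^{-1}\bar p_2\|\le n^{-1/3}$. Hence $|v_t|=O(n^{-1/4})(|b|+|v_r|)$, uniformly in $\theta$.

If $B\ne0$, rescale so that $|b|+|v_r|=1$. In both categories the test score is then $b+v_r\xi+o_P(1)$, with $\xi$ standard Gaussian. Moreover, $\Pr(|b+v_r\xi|\le\epsilon)\to0$ uniformly as $\epsilon\to0$. The risk is thus $1/2+o(1)$ uniformly. For $B=0$ it equals $1$. □

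*Proof of Theorem 4:* Condition on $\mathcal S$, with $s\le K$. Put $\epsilon=(k^3\log n/n_{\min})^{1/2}$, and use (8) with $\beta=\epsilon^{-2/3}$ and $M_1=C_Kn$. The enlargement $\varepsilon$ in (8) is then at most $C_K\epsilon^{1/3}$.

For $\vartheta\in\Theta_R$, let $\bar B_\vartheta$ be the classifier given by (7) with the $D_j$ set to zero. Let $P_\vartheta$ be the orthogonal projection onto the span of the $\mu_j$ and the columns of $\Sigma\bar B_\vartheta^\top$. Its rank is at most $2k$.

The inverse in (3) has operator norm at most $1$. So $B_\theta-\bar B_\vartheta$ is a linear function of $\Xi$, with operator norm at most
$$\sqrt{s/n}\,\max_j\|D_j\|\le C_K\beta/\sqrt{n_{\min}}.$$
By Gaussian concentration, for each $q\ge1$ we have $\|(B_\theta-\bar B_\vartheta)P_\vartheta\|\le C_K\sqrt q\,\epsilon^{1/3}$ except with probability $n^{-qk^3}$. Apply (8) to the closed set
$$E=\{B:\|(B-\bar B_\vartheta)P_\vartheta\|\ge C_K'\epsilon^{1/3}\text{ for all }\vartheta\in\Theta_R\}.$$
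The volume of $\Theta_R$ is at most $M_1^{Ck^3}$. Taking $q$ and then $C_K'$ large gives $\Pr(\widehat B\in E\mid\mathcal S)\le1/n$.

Suppose that $\widehat B\notin E$, and fix a $\vartheta$ that witnesses this. Gaussian regression on $\bar B_\vartheta(X-\mu_Y)$ gives $X=X'+X''$, where $X'$ lies in the range of $P_\vartheta$, and $X''$ is centered, independent of $(Y,X')$, and annihilated by $\bar B_\vartheta$. Then
$$\widehat BX=\big(\bar B_\vartheta X+\widehat BX''\big)+(\widehat B-\bar B_\vartheta)P_\vartheta X'.$$
The first term is a randomized function of $\bar B_\vartheta X$, so classifying with it has risk at least $\mathcal R^*(\bar B_\vartheta)$. The second term has mean square at most $C_K\epsilon^{2/3}$. Markov's inequality at level $\tau/2$ completes the proof. □

The proof of Theorem 5 uses two elementary determinant bounds.

*Lemma 1:* Let $K,K'$ be real $p\times p$ matrices with operator norms at most $1-\eta$. Then $\det(I-K)>0$, and
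$$\Big|\log\frac{\det(I-K)}{\det(I-K')}\Big|\le\min\Big\{\operatorname{rank}(K-K')\log\frac2\eta,\ \frac p\eta\|K-K'\|_{\rm op}\Big\}.$$

*Proof of Lemma 1:* Positivity follows by continuity along $tK$, $0\le t\le1$. The matrix $(I-K')^{-1}(I-K)$ has norm at most $2/\eta$, and at most $\operatorname{rank}(K-K')$ of its eigenvalues differ from $1$. Exchanging $K$ and $K'$ gives the first bound. The second follows by differentiating along the segment from $K$ to $K'$. □

*Proof of Theorem 5:* Write $x\lesssim y$ for $x\le M^{Ck^3}y$. We have $M\ge8$ and $nm\le M^2$. The fixed point equation at $O=I$ gives $\|\Phi(0)\|\le2M$. Put
$$N=m\sum_j\nu_j,\qquad\eta=M^{-4},\qquad\delta=M^{-15}.$$
For a matrix $\zeta$ with $n$ rows, let $\zeta_0,\dots,\zeta_k$ be its row blocks in an orthonormal basis adapted to $V_0,\dots,V_k$. For a linear map $T$ of $\mathbb R^{n\times m}$, let $T^\circ$ be its compression to $\mathcal V$.

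*Step 1: passing to densities.* Let $\Phi_\eta(U)=(1-\eta)\mathbb E\Phi(U+\eta\Xi)$. Its Jacobian has operator norm at most $1-\eta$. The Jacobian is also $\eta^{-1}$-Lipschitz in operator norm, by the total variation bound for shifted Gaussians. Moreover,
$$\|\Phi_\eta(U)-\Phi(U)\|\le\eta(\|\Phi(U)\|+M).$$

Let $Z^\eta$ solve $Z=O^\top\Phi_\eta(O\Psi(Z))+\eta\Xi$, with $\Xi$ independent of $O$. The event $\|\Xi\|\le2M$ has probability at least $3/4$. On it, contraction gives $\|Z^\eta-Z_O\|\le4M^2\eta\le1/M$. Hence
$$\Pr(Z_O\in E)\le\tfrac43\Pr(Z^\eta\in E^{1/M},\ \|Z^\eta\|\le2R).$$
It suffices to show that the densities $p$ of $Z^\eta$ and $q_\vartheta$ of $Z_\vartheta$ satisfy
$$p(Z)\lesssim\int_{\Theta_R}q_\vartheta(Z)\,d\vartheta\qquad\text{for almost every }Z\text{ with }\|Z\|\le2R.\tag{9}$$

For $\zeta'=(U',Z')\in\mathbb R^{n\times2m}$, let $T(\zeta')$ be the Jacobian of $\Phi_\eta$ at $U'$. Let $h(\zeta')$ be the $\mathcal N(0,\eta^2I)$ density evaluated at $Z'-\Phi_\eta(U')$. Fix $Z$ with $\|Z\|\le2R$ at which $\Psi$ has a Jacobian $S$. Put $U=\Psi(Z)$ and $\zeta=(U,Z)$, so that $\|\zeta\|^2\le8R^2$. The change of variables formula for bi-Lipschitz maps gives
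$$p(Z)=\mathbb E\big[h(O\zeta)\det\big(I-T(O\zeta)^OS\big)\big].$$

*Step 2: decoupling the determinant.* Given $O\zeta$, the matrix $O$ is uniform on a coset of the stabilizer of $\zeta$. Let $O'$ be an independent copy of $O$. Choose $F\in\mathcal O$, depending only on $(O\zeta,O'\zeta)$, such that $FO\zeta=O'\zeta$ and $F$ is a product of at most $2m$ reflections in each block.

Given $(O\zeta,O'\zeta)$, the matrix $FO$ is uniform on the coset containing $O'$. Therefore $FO$ is Haar distributed and independent of $O\zeta$.

Write $T=T(O\zeta)$. Replacing $T^OS$ by $(T^\circ)^{FO}S^\circ$, extended by zero, is a perturbation of rank at most $8km^2$. By Lemma 1,
$$\mathbb E[\det(I-T^OS)\mid O\zeta]\lesssim\mathbb E_{O'}\det\big(I-(T^\circ)^{O'}S^\circ\big).$$
Apply Theorem 6 to $S^\circ$ and $T^\circ$, with
$$G_j=\nu_j^{-1}\zeta_j^\top\zeta_j+\delta^2I.$$
Since $G_j\langle v_j\rangle\succeq\delta^2I$, the function $\log\chi_G$ is $M^C$-Lipschitz on $\mathcal B$. So $\max\chi_G$ is at most $e$ times the sum of $\chi_G$ over a fixed net $\mathcal B_0\subset\mathcal B$ with $|\mathcal B_0|\lesssim1$. We obtain
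$$p(Z)\lesssim\max_{a\in\mathcal B}\phi_G(a)\sum_{v\in\mathcal B_0}w_v(\zeta)\prod_j\Big(\frac{\det G_j}{\det G_j\langle v_j\rangle}\Big)^{\nu_j/2},\tag{10}$$
where
$$w_v(\zeta')=\mathbb E\big[h(O\zeta')\det(I-vT(O\zeta')^\circ)\big].$$

*Step 3: eliminating $\Phi$.* Fix $v\in\mathcal B$, and let it act as zero on $V_0\otimes\mathbb R^m$. By the contraction principle, the map
$$(U',Z')\mapsto(U'-vZ',\ Z'-\Phi_\eta(U'))$$
is a bijection of $\mathbb R^{n\times2m}$. Its Jacobian determinant is $\det(I-vT(\zeta')^\circ)>0$.

Let $\psi$ be the Gaussian density on $\mathbb R^{n\times m}$ whose rows in the adapted basis are independent, with law $\mathcal N(0,M^2I)$ in block $0$ and $\mathcal N(0,G_j\langle v_j\rangle)$ in block $j$. It is $\mathcal O$-invariant. Changing variables and averaging over $\mathcal O$ gives
$$\int\psi(U'-vZ')\,w_v(\zeta')\,d\zeta'=1.\tag{11}$$
We restrict this integral to
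$$\mathcal Z=\big\{\zeta':\|\zeta_0'-\zeta_0\|\le\delta,\ \ (1-\delta^2)G_j\preceq\nu_j^{-1}\zeta_j'^\top\zeta_j'\preceq G_j\text{ for }j\ge1\big\}$$
and make three estimates.

First, $\|\zeta_j'^\top\zeta_j'-\zeta_j^\top\zeta_j\|_{\rm op}\le11M^2\delta^2$ on $\mathcal Z$. Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|_{\rm op}\le\|A-A'\|_{\rm op}^{1/2}$. Since $\nu_j\ge2m$, polar decomposition shows that every point of $\mathcal Z$ is within $M^3\delta=M^{-12}$ of the orbit of $\zeta$. The function $w_v$ is $\mathcal O$-invariant. By Lemma 1 and the form of $h$, its logarithm is $M^{12}$-Lipschitz on $\|\zeta'\|\le4M$. Thus $w_v\ge w_v(\zeta)/e$ on $\mathcal Z$.

Second, the upper constraints defining $\mathcal Z$ give
$$\psi(U'-vZ')\gtrsim(2\pi e)^{-N/2}\prod_j\det(G_j\langle v_j\rangle)^{-\nu_j/2}\qquad\text{on }\mathcal Z.$$

Third,
$$\operatorname{vol}\mathcal Z\gtrsim(2\pi e)^N\prod_j(\det G_j)^{\nu_j/2}.$$
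To see this, note that block $0$ contributes a factor $\gtrsim1$. In block $j$, substitute $\zeta_j'=\Gamma G_j^{1/2}$. The constraint becomes $(1-\delta^2)I\preceq\Gamma^\top\Gamma/\nu_j\preceq I$. On this set the standard Gaussian density is at most $e(2\pi e)^{-\nu_jm}$. It remains to show that the set has Gaussian probability at least $M^{-Cm^2}$.

By Bartlett's decomposition, the Cholesky factor of $\Gamma^\top\Gamma$ has independent entries, with law $\chi_{\nu_j-i+1}$ on the diagonal and standard Gaussian below it. The constraint holds if every entry is within $\delta^2/M^2$ of the corresponding entry of $\sqrt{\nu_j}(1-\delta^2/4)I$. Each density is at least $e^{-Cm}$ on the required interval. This proves the probability bound.

Inserting the three estimates into (11) shows that each summand in (10) is $\lesssim(2\pi e)^{-N/2}$. Therefore
$$p(Z)\lesssim(2\pi e)^{-N/2}\max_{a\in\mathcal B}\phi_G(a).\tag{12}$$

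*Step 4: recognizing the proximal density.* For invertible $\sigma_j$,
$$q_\vartheta(Z)=\det(I-\bar aS)\prod_{i=1}^n\varphi_{\sigma_{y_i}\sigma_{y_i}^\top}(z_i-a_{y_i}u_i-b_{y_i}).$$
Here $\bar a$ applies $a_{y_i}$ to row $i$, and $\varphi_\Gamma$ is the $\mathcal N(0,\Gamma)$ density.

Let $a$ attain the maximum in (12). Let $b_j$ be the mean of $z_i-a_ju_i$ over category $j$, and let $\sigma_j=G_j[a_j]^{1/2}$. Then $\|b_j\|,\|\sigma_j\|\le5R/\sqrt{n_j}$, so $\vartheta\in\Theta_R$.

The squared standardized residuals sum to at most $N$, and $\det\sigma_j\le M^{Cm}$. The maps $\bar aS$ and $aS^\circ$ differ by rank at most $2km$. Lemma 1 and (12) now give $p(Z)\lesssim q_\vartheta(Z)$.

Finally, $\sigma_j\succeq\delta I$. So $\log q_{\vartheta'}(Z)$ is $M^C$-Lipschitz in $\vartheta'\in\Theta_R$ within distance $\delta/2$ of $\vartheta$. The convex set $\Theta_R$ contains a ball of radius $1/M$ and has diameter at most $M^C$. Hence $q_{\vartheta'}(Z)\ge q_\vartheta(Z)/e$ on a subset of $\Theta_R$ of volume $\gtrsim1$. This proves (9). □

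Two further lemmas prepare the proof of Theorem 6. For an operator $K$ on $\bigoplus_j\mathbb C^{\nu_j}\otimes\mathbb C^r$, let $\operatorname{tr}_jK$ be the average of its $\nu_j$ diagonal $r\times r$ blocks in the $j$th summand.

*Lemma 2:* Let $\|S\|_{\rm op}\le\rho<1$, and let $a$ be a tuple of complex $r\times r$ contractions. Put $K=S(I-aS)^{-1}$ and $K_j=\operatorname{tr}_jK$. Then
$$\Lambda_j(a)=(I+K_ja_j)^{-1}K_j$$
is well defined, is holomorphic on the open unit ball of tuples, and has operator norm at most $\rho$.

*Proof of Lemma 2:* Since $K=(I+Ka)S$, we have $KK^*\preceq\rho^2(I+Ka)(I+Ka)^*$. Equivalently,
$$K(I-\rho^2aa^*)K^*\preceq\rho^2(I+Ka+a^*K^*).$$
The map $\operatorname{tr}_j$ is unital and completely positive, and it commutes with multiplication by tuples. Apply it to both sides, and use the Kadison–Schwarz inequality for $K(I-\rho^2aa^*)^{1/2}$. The result is
$$K_jK_j^*\preceq\rho^2(I+K_ja_j)(I+K_ja_j)^*.$$
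If $w^*(I+K_ja_j)=0$, this gives $w^*K_j=0$, and hence $w=0$. Invertibility, holomorphy and the norm bound follow. □

Consider the exterior algebra of $\bigoplus_j\mathbb C^{\nu_j}\otimes\mathbb C^{2m}$, with the monomials in the standard basis $(e_p)$ orthonormal. For a complex antisymmetric matrix $K$, put
$$\mathsf e(K)=\exp\Big(\sum_{p<q}K_{pq}\,e_p\wedge e_q\Big).$$
The group $\mathcal O$ acts by $O\mathsf e(K)=\mathsf e(OKO^\top)$. The standard Pfaffian summation formula gives
$$\langle\mathsf e(K),\mathsf e(K')\rangle^2=\det(I+K^*K').\tag{13}$$
Let $\Pi$ be the average of the action of $\mathcal O$, which is the orthogonal projection onto the invariant vectors. Let $\mathcal Q$ be the space of $k$-tuples of complex antisymmetric $2m\times2m$ matrices. The next lemma is the fermionic color–flavor transformation for the orthogonal group [18], [19], and we recall its short derivation.

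*Lemma 3:* We have $\operatorname{rank}\Pi\le L$, and there is a probability measure $\mu$ on $\mathcal Q$ such that
$$\Pi=(\operatorname{rank}\Pi)\int\frac{\mathsf e(Q)\mathsf e(Q)^*}{\|\mathsf e(Q)\|^2}\,d\mu(Q).$$

*Proof of Lemma 3:* Both claims tensorize, so consider one block of dimension $\nu$. By the first fundamental theorem for the orthogonal group [23], the invariants are generated by the $m(2m-1)$ commuting elements $\sum_ie_{ip}\wedge e_{iq}$, $p<q$. The $(\nu+1)$th power of each vanishes, which gives the rank bound.

Multiplication by these elements and the adjoint operators generate a representation of $\mathfrak{so}(4m,\mathbb C)$ whose compact form acts unitarily. The invariant subspace is generated by the lowest weight vector $1$, so it is irreducible. Up to a null set, the orbit of $1$ under the compact group consists of the normalized vectors $\mathsf e(Q)$, multiplied by phases. Averaging over this orbit and applying Schur's lemma gives the formula. □

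*Proof of Theorem 6:* Choose $\rho<1$ bounding the norms of $S$ and $T$. We first treat the identity metric, then a family of hyperbolic metrics, and then a general metric.

*Step 1: the case $G_j=I$.* Write $\widehat S=\begin{pmatrix}0&S\\-S^\top&0\end{pmatrix}$. For $Q\in\mathcal Q$, define
$$f_S(Q)=\frac{|\langle\mathsf e(\widehat S),\mathsf e(Q)\rangle|}{\|\mathsf e(Q)\|}=\frac{|\det(I-Q\widehat S)|^{1/2}}{\prod_j\det(I+Q_jQ_j^*)^{\nu_j/4}}.$$
By (13), with the sign fixed by continuity at $T=0$, and then by the Cauchy–Schwarz inequality and Lemma 3,
$$\mathbb E\det(I-T^OS)=\big\langle\mathsf e(\widehat S),\Pi\,\mathsf e(\widehat{-T^\top})\big\rangle\le L\,\sup f_S\,\sup f_{-T^\top}.\tag{14}$$

We claim that $\sup f_S$ is attained in the closed unit ball. Use the normal form of complex antisymmetric matrices,
$$Q_j=F_j\Big(\bigoplus_{i=1}^mz_{ji}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Big)F_j^\top,\qquad F_j\text{ unitary}.$$
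With the $F_j$ fixed,
$$f_S=|\pi(z)|\prod_{j,i}(1+|z_{ji}|^2)^{-\nu_j/2},$$
where $\pi$ is a polynomial of degree at most $\nu_j$ in $z_{ji}$. It has no zero on the closed unit polydisc, since $\pi^2=\det(I-Q\widehat S)$.

Split the variables as $(z',z'')$, and fix $z''$ in the closed polydisc. The function
$$z'\mapsto\frac{\pi(1/z',z'')\prod(z'_{ji})^{\nu_j}}{\overline{\pi(\bar z',z'')}}$$
is holomorphic near the closed polydisc and has modulus $1$ on the torus. By the maximum principle, $f_S(1/z',z'')\le f_S(\bar z',z'')$ for $z'$ in the polydisc. Thus reflecting all variables of modulus greater than $1$ does not decrease $f_S$, which proves the claim.

Let $Q$ be a global maximizer in the closed ball, and use the notation of Lemma 2 for the pair $(\widehat S,Q)$. The matrices $K_j$ and $Q_j^*(I+Q_jQ_j^*)^{-1}$ are both antisymmetric. Stationarity in antisymmetric directions therefore gives
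$$K_j=-Q_j^*(I+Q_jQ_j^*)^{-1},\qquad\text{that is,}\qquad Q_j=-\Lambda_j(Q)^*.$$
In particular $\|Q_j\|_{\rm op}\le\rho$.

The second iterate of $Q\mapsto-\Lambda(Q)^*$ is holomorphic and maps the open unit ball into the ball of radius $\rho$. By the Earle–Hamilton theorem [24], such a map has exactly one fixed point. Hence the maximizer in the closed ball is unique.

The function $f_S$ is invariant under $Q\mapsto\bar Q$. It is also invariant under $Q_j\mapsto JQ_jJ$, where $J=\operatorname{diag}(\mathrm iI,-\mathrm iI)$, and this map negates the diagonal blocks. By uniqueness, $Q=\widehat{-a^\top}$ for a real tuple $a$. At such points $f_S(Q)=\phi_I(a)$.

It follows that $\sup f_S=\max_{\mathcal B}\phi_I$, with a unique maximizer, which is interior. The same argument gives $\sup f_{-T^\top}=\max_{\mathcal B}\chi_I$, again with a unique interior maximizer. Now (14) is (6) for $G_j=I$.

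*Step 2: hyperbolic metrics.* For a tuple $H$ of real $m\times m$ matrices, let
$$P_j=\exp\begin{pmatrix}0&H_j^\top\\H_j&0\end{pmatrix},\qquad g=\bigoplus_jI\otimes P_j^{1/2}.$$
The map $g$ is symmetric, has determinant $1$, commutes with $\mathcal O$, and preserves the form $\|u\|^2-\|z\|^2$ on $\mathcal V\oplus\mathcal V$. Consequently
$$g^{-1}\binom SI=\binom{S'}IC_S,\qquad g^{-1}\binom IT=\binom I{T'}C_T,$$
with strict contractions $S',T'$ and invertible $C_S,C_T$. Similarly, $(-a_j,\ I)P_j^{1/2}=c_j(-a_j',\ I)$ with $c_j$ invertible. The map $a\mapsto a'$ is a bijection of $\mathcal B$ that preserves its interior. The same holds for the corresponding map $v\mapsto v'$.

Let $\phi',\chi'$ be the functions built from $S',T'$. Multiplying out the block matrices gives
$$\phi_P(a)=|\det C_S|\,\phi_I'(a'),\qquad\chi_P(v)=|\det C_T|\,\chi_I'(v'),$$
and
$$\det(I-T^OS)=\det\begin{pmatrix}I&S\\T^O&I\end{pmatrix}=|\det C_S\det C_T|\,\det(I-T'^{\,O}S').$$
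By Step 1, $\phi_P$ and $\chi_P$ have unique maximizers $a(H)$ and $v(H)$ in $\mathcal B$, both interior, and
$$\mathbb E\det(I-T^OS)\le L\,\phi_P(a(H))\,\chi_P(v(H)).\tag{15}$$
Uniqueness and compactness imply that $a(H)$ and $v(H)$ are continuous in $H$.

*Step 3: reduction to an orthogonality condition.* Write $a=a(H)$ and $v=v(H)$, and define
$$\Gamma_j(H)=(-a_j,\ I)\,G_j\,(I,\ -v_j)^\top,\qquad W_j=\begin{pmatrix}I&-v_j\\-a_j&I\end{pmatrix}.$$
Suppose that $\Gamma_j(H)=0$ for every $j$. Then $W_jG_jW_j^\top$ is block diagonal. Fischer's inequality for $W_jP_jW_j^\top$, together with $\det P_j=1$, gives
$$\det P_j[a_j]\,\det P_j\langle v_j\rangle\ge(\det W_j)^2=\frac{\det G_j[a_j]\,\det G_j\langle v_j\rangle}{\det G_j}.$$
Substituting this into (15) proves (6). It remains to find such an $H$.

*Step 4: existence of $H$.* Use the notation of Lemma 2 for the pair $(S,a)$. Stationarity of $\phi_P$ reads
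$$K_j=(I,\ 0)\,P_j\,(-a_j,\ I)^\top P_j[a_j]^{-1}.$$
Rearranging gives
$$(-a_j,\ I)\,P_j\binom I{-\Lambda_j^\top}=0,\qquad\|\Lambda_j\|_{\rm op}\le\rho.\tag{16}$$

Write $H_j=F|H_j|$ with $F$ orthogonal, and let $t=\|H_j\|_{\rm op}$. Choose a unit vector $x$ with $|H_j|x=tx$, and put $x'=Fx$. For every vector $w$,
$$P_j\binom w{\pm Fw}=\binom{e^{\pm|H_j|}w}{\pm Fe^{\pm|H_j|}w}.$$
Take $w=(F-\Lambda_j^\top)^{-1}(F+\Lambda_j^\top)x$. Then $\|w\|\le2/(1-\rho)$ and $F(x-w)=-\Lambda_j^\top(x+w)$. Applying (16) to $x+w$ gives
$$a_j(e^tx+w')=e^tx'-Fw',\qquad w'=e^{-|H_j|}w.$$
Hence $\|a_jx-x'\|\le4e^{-t}/(1-\rho)$. Since $a_j$ is a contraction,
$$\|a_j^\top x'-x\|^2\le2-2\langle x',a_jx\rangle\le8e^{-t}/(1-\rho).$$
Exchanging the two components, and with them $S$ and $T$, gives the same bound for $\|v_j^\top x-x'\|^2$. Therefore, as $t\to\infty$, uniformly in $H$,
$$x'^\top\Gamma_j(H)x=-\binom x{-x'}^{\!\top}G_j\binom x{-x'}+o(1).$$
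Choose $t_0>0$ so large that this quantity is negative whenever $\|H_j\|_{\rm op}=t_0$, for every $j$.

On the product of the operator norm balls of radius $t_0$, consider the map that sends each $H_j$ to the radial retraction of $H_j+\Gamma_j(H)$ onto its ball. By Brouwer's theorem it has a fixed point. If $\Gamma_j(H)\ne0$ there, then $\|H_j\|_{\rm op}=t_0$ and $\Gamma_j(H)=cH_j$ for some $c>0$. This would give $x'^\top\Gamma_j(H)x=ct_0>0$, a contradiction. Thus every $\Gamma_j(H)$ vanishes, and the proof is complete. □

## References

[1] Y. Lee, Y. Lin, and G. Wahba, "Multicategory support vector machines: Theory and application to the classification of microarray data and satellite radiance data," *J. Amer. Statist. Assoc.*, vol. 99, pp. 67–81, 2004.

[2] K. Crammer and Y. Singer, "On the algorithmic implementation of multiclass kernel-based vector machines," *J. Mach. Learn. Res.*, vol. 2, pp. 265–292, 2001.

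[3] C. Zhang, Y. Liu, J. Wang, and H. Zhu, "Reinforced angle-based multicategory support vector machines," *J. Comput. Graph. Statist.*, vol. 25, pp. 806–825, 2016.

[4] J. A. K. Suykens and J. Vandewalle, "Least squares support vector machine classifiers," *Neural Process. Lett.*, vol. 9, pp. 293–300, 1999.

[5] G. M. Fung and O. L. Mangasarian, "Multicategory proximal support vector machine classifiers," *Mach. Learn.*, vol. 59, pp. 77–97, 2005.

[6] Y. Tang and H. H. Zhang, "Multiclass proximal support vector machines," *J. Comput. Graph. Statist.*, vol. 15, pp. 339–355, 2006.

[7] S. Fu, P. Chen, and Z. Ye, "Simplex-based proximal multicategory support vector machine," *IEEE Trans. Inf. Theory*, 2023, doi: 10.1109/TIT.2022.3222266.

[8] T. W. Anderson and R. R. Bahadur, "Classification into two multivariate normal distributions with different covariance matrices," *Ann. Math. Statist.*, vol. 33, pp. 420–431, 1962.

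[9] X. Mai and Z. Liao, "High dimensional classification via regularized and unregularized empirical risk minimization: Precise error and optimal loss," arXiv:1905.13742.

[10] H. Taheri, R. Pedarsani, and C. Thrampoulidis, "Optimality of least-squares for classification in Gaussian-mixture models," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[11] X. Mai and Z. Liao, "The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures," arXiv:2410.05609.

[12] C. Thrampoulidis, S. Oymak, and M. Soltanolkotabi, "Theoretical insights into multiclass classification: A high-dimensional asymptotic view," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[13] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová, "Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

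[14] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953.

[15] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[16] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, pp. 6664–6684, 2019.

[17] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, vol. 102, Art. no. 020504, 2009.

[18] M. R. Zirnbauer, "Supersymmetry for systems with unitary disorder: Circular ensembles," *J. Phys. A*, vol. 29, pp. 7113–7136, 1996.

[19] Y. Wei and B. A. Khoruzhenko, "O(N) colour-flavour transformations and characteristic polynomials of real random matrices," *J. Phys. A*, vol. 42, 2009.

[20] J. W. Helton, R. Rashidi Far, and R. Speicher, "Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints," *Int. Math. Res. Not.*, 2007.

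[21] G. J. J. van den Burg and P. J. F. Groenen, "GenSVM: A generalized multiclass support vector machine," *J. Mach. Learn. Res.*, vol. 17, no. 224, pp. 1–42, 2016.

[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[23] R. Howe, "Remarks on classical invariant theory," *Trans. Amer. Math. Soc.*, vol. 313, pp. 539–570, 1989.

[24] C. J. Earle and R. S. Hamilton, "A fixed point theorem for holomorphic mappings," in *Global Analysis*, Proc. Sympos. Pure Math., vol. 16, 1970, pp. 61–65.
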